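\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rep}{\mathcal{R}}

\begin{document}

\title{On the Set of Equivalent Representations of a Coxian Phase-Type Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two non-redundant Coxian representations of the same distribution have permuted diagonals, so all representations can be found by examining $n!$ permutations. We determine what can happen when non-redundancy is not assumed. Every non-empty compact semialgebraic set is homeomorphic to the set of all minimal-order Coxian representations of some distribution, with no two diagonals being permutations of each other. Deciding whether a given representation has an equivalent of the same order, or of a smaller order, is complete for the existential theory of the reals. When the holding rates are distinct, however, uniqueness is equivalent to $n-1$ explicit inequalities. In the non-redundant case we list all representations with $O(n)$ arithmetic operations each, which is optimal, and we prove that counting them is $\#$P-complete.
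\end{abstract}

\section{Introduction}

In a Coxian phase-type model of order $n$ (an $n$-CPH model), an individual enters the first of $n$ latent phases arranged in a line. From phase $k$ it moves on at rate $\lambda_k$ or is absorbed at rate $\mu_k$, and only the time of absorption is observed. The expected length of stay in phase $k$ is the reciprocal of the holding rate $\theta_k=\lambda_k+\mu_k$. Different parameter values can give the same absorption time distribution, and they are then called equivalent representations. Before the phases of a fitted model are interpreted, one needs to know which equivalent representations exist.

\cite{cumani1982} showed that the holding rates can always be put in non-increasing order, and \cite{ocinneide1989} and \cite{telek2007} studied equivalence for general phase-type (PH) representations. \cite{reinecke2010} exchanged adjacent rates in bidiagonal representations in order to reduce the cost of simulation. The question of finding every equivalent Coxian representation was taken up by \cite{rizk2019}. Their main result (their Theorem~2) is that two different equivalent $n$-CPH generators have the same diagonal entries in a different order. Their algorithm therefore solves a non-linear system for each of the $n!$ permutations, and declares the representation unique if no other solution is Markovian. For related identifiability questions with competing risks, see \cite{lindqvist2023}.

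The proof of that theorem needs the representation to be non-redundant, meaning that no factor cancels in its Laplace transform. This is not automatic, even when the number of phases is as small as possible: the minimal Coxian order can exceed the degree of the transform \citep{ocinneide1993, fackrell2008}. For this situation, \cite{he2008} gave necessary and sufficient conditions for an ordered representation to be minimal, and computed one by non-linear programming. \cite{pulungan2009} gave an efficient reduction algorithm, which does not reach the minimal order in every case. To our knowledge, neither the possible shapes of the set of representations nor the complexity of testing uniqueness or minimality has been determined.

The closest complexity result is that of \cite{liu2026}, who proved that minimal positive realization of discrete-time systems is complete for the existential theory of the reals, $\exists\R$. That reduction uses feedback cycles, at an order equal to the degree of the transfer function. A Coxian chain has no cycles, and at that order its existence is easy to decide, so a different mechanism is needed here.

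The aim of this work is to describe the set of equivalent representations with and without redundancy. Our main result, Theorem~\ref{thm:universal}, is that at the minimal order this set can be any non-empty compact semialgebraic set, up to homeomorphism. It follows that non-uniqueness and non-minimality of a Coxian representation are both $\exists\R$-complete (Corollary~\ref{cor:hard}). In the positive direction, Theorem~\ref{thm:positive} identifies the permutations that occur in the non-redundant case. It also shows that, for distinct holding rates, uniqueness holds exactly when
\[
\lambda_k\mu_{k+1}<(\theta_k-\theta_{k+1})\mu_k,\qquad k=1,\dots,n-1,
\]
with no assumption about redundancy. Theorem~\ref{thm:algorithm} replaces the $n!$ non-linear systems by $O(n)$ operations for each representation that exists, and shows that counting the representations is $\#$P-complete.

Section~2 fixes notation and collects two basic lemmas. Section~3 treats the identifiability problem. Section~4 gives the listing algorithm and the counting result, and Section~5 is a short discussion.

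\section{Coxian phase-type distributions}

\subsection{The model}

An $n$-CPH generator is an upper bidiagonal matrix $Q$ with $Q_{kk}=-\theta_k$ and $Q_{k,k+1}=\lambda_k$, where
\[
\theta_k=\lambda_k+\mu_k,\qquad \lambda_k>0,\ \mu_k\ge0\quad(k<n),\qquad \lambda_n=0,\ \mu_n>0 .
\]
We call $\theta=(\theta_1,\dots,\theta_n)$ its rate vector. With $p=(1,0,\dots,0)$ and $q=(\mu_1,\dots,\mu_n)^T$, the density and its Laplace transform are
\begin{equation}\label{eq:mixture}
f(t)=pe^{Qt}q,\qquad f^*(s)=\sum_{k=1}^n\pi_k\prod_{i=1}^k\frac{\theta_i}{s+\theta_i},
\end{equation}
where $\pi_k=\lambda_1\cdots\lambda_{k-1}\mu_k/(\theta_1\cdots\theta_k)$ is the probability of absorption from phase $k$. We write $\Rep_n(f)\subset\R^{2n-1}$ for the set of all $n$-CPH generators with density $f$.

More generally, let $f$ be a non-zero real linear combination of functions $t^je^{-ut}$ with $u>0$. With $D=d/dt$, define a linear functional on polynomials $g\in\R[z]$ by
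\[
L(g)=\big(g(-D)f\big)(0).
\]
Let $\chi(z)$ be the product of the factors $u-z$ over the poles $-u$ of $f^*$, counted with multiplicity. Then
\begin{equation}\label{eq:chi}
\chi\mid g\iff g(-D)f=0\iff L(gh)=0\text{ for all }h\in\R[z].
\end{equation}
The degree $d$ of $\chi$ is the algebraic degree of $f$, and an $n$-CPH representation is \emph{non-redundant} if $d=n$. Conversely, suppose that a non-zero functional $L$ vanishes on all multiples of a polynomial $g$ whose roots are positive. Then $L$ arises in this way from the solution of $g(-D)f=0$ with $f^{(j)}(0)=L((-z)^j)$.

\subsection{Feasible rate vectors}

For $\theta\in(0,\infty)^n$ put
\[
P_k(z)=\prod_{i=1}^k(\theta_i-z),\qquad H_k=L(P_k),\qquad k=0,\dots,n.
\]
We call $\theta$ \emph{feasible} for $f$ if
\begin{equation}\label{eq:feasible}
\chi\mid P_n,\qquad H_0,\dots,H_{n-2}\ge0,\qquad H_{n-1}>0 .
\end{equation}
If $\chi\mid P_n$, then $P_{n-1}(-D)f$ is annihilated by $D+\theta_n$, so it equals $H_{n-1}e^{-\theta_nt}$. Hence, in that case,
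\begin{equation}\label{eq:last}
H_{n-1}=0\iff\chi\mid P_{n-1}.
\end{equation}

The next two lemmas are essentially known. The first is a form of the spectral polynomial method of \cite{he2006, he2008}. The exchange in the second underlies the canonical form of \cite{cumani1982} and the swap operation of \cite{reinecke2010}. We include proofs of the versions we need.

\begin{lemma}\label{lem:feasible}
A positive multiple of $f$ is the density of an $n$-CPH generator with rate vector $\theta$ if and only if $\theta$ is feasible. The generator is then unique, and is given by
\begin{equation}\label{eq:recover}
\pi_k=\frac{H_{k-1}}{f^*(0)\,\theta_1\cdots\theta_k},\qquad
\mu_k=\frac{\theta_k\pi_k}{\pi_k+\dots+\pi_n},\qquad \lambda_k=\theta_k-\mu_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=pe^{Qt}q$, and let $e_k$ be the $k$th unit row vector. We have $e_k(Q+\theta_kI)=\lambda_ke_{k+1}$ for $k<n$, and $e_n(Q+\theta_nI)=0$. Thus $P_n(-D)f=0$ and
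\begin{equation}\label{eq:H}
H_k=\lambda_1\cdots\lambda_k\,\mu_{k+1},\qquad 0\le k<n.
\end{equation}
This gives \eqref{eq:feasible} and \eqref{eq:recover}, both of which are unchanged when $f$ is multiplied by a positive constant.

Conversely, let $\theta$ be feasible and put $f_k=P_k(-D)f$. From $f_k=f_{k-1}'+\theta_kf_{k-1}$ we get $f^*_{k-1}(s)=(H_{k-1}+f_k^*(s))/(s+\theta_k)$. Since $f_n=0$,
\begin{equation}\label{eq:expansion}
f^*(s)=\sum_{k=1}^n\frac{H_{k-1}}{(s+\theta_1)\cdots(s+\theta_k)} .
\end{equation}
Hence $f^*(0)>0$, and the $\pi_k$ in \eqref{eq:recover} form a probability vector with $\pi_n>0$. So \eqref{eq:recover} defines an $n$-CPH generator with absorption probabilities $\pi_k$. By \eqref{eq:mixture}, its density is $f/f^*(0)$.
\end{proof}

For an $n$-CPH generator define
\[
\Delta_k=\lambda_k\mu_{k+1}-(\theta_k-\theta_{k+1})\mu_k,\qquad k=1,\dots,n-1.
\]

\begin{lemma}\label{lem:swap}
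Let $Q\in\Rep_n(f)$ have rate vector $\theta$.
\begin{enumerate}
\item[(a)] Exchanging $\theta_k$ and $\theta_{k+1}$ gives a feasible vector if and only if $\Delta_k\ge0$, with strict inequality when $k=n-1$. This always holds if $\theta_k\le\theta_{k+1}$. Only phases $k$ and $k+1$ change, and their new parameters are
\begin{equation}\label{eq:update}
\mu_k'=\mu_k,\quad \lambda_k'=\theta_{k+1}-\mu_k,\quad \mu_{k+1}'=\Delta_k/\lambda_k',\quad \lambda_{k+1}'=\theta_k-\mu_{k+1}'.
\end{equation}
\item[(b)] If $u>\max_k\theta_k$, then $(u,\theta_1,\dots,\theta_n)$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among $P_0,\dots,P_n$, the exchange alters only $P_k$. By \eqref{eq:H}, it replaces $H_k$ by
\begin{equation}\label{eq:swap}
H_k'=H_k-(\theta_k-\theta_{k+1})H_{k-1}=\lambda_1\cdots\lambda_{k-1}\Delta_k .
\end{equation}
This proves the criterion. In \eqref{eq:recover}, the $\pi_j$ with $j\ne k,k+1$ are unchanged, and hence so is $\pi_k+\pi_{k+1}$. The product $\theta_k\pi_k$ is also unchanged. Thus $\mu'_j=\mu_j$ for $j\ne k+1$, while \eqref{eq:H} and \eqref{eq:swap} give $\lambda_k'\mu_{k+1}'=\Delta_k$.

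(b) For $0\le k<n$ we have $L((u-z)P_k)=H_{k+1}+(u-\theta_{k+1})H_k$, where $H_n=0$. This is non-negative, and it is positive for $k=n-1$.
\end{proof}

\section{The identifiability problem}

We begin with a small example in which the order is minimal but the diagonal is not determined up to permutation.

\begin{example}\label{ex:interval}
Let $f(t)=\frac13(2-t+t^2)e^{-t}$. Here $\chi=(1-z)^3$, and $L((1-z)^j)$ equals $\frac23,-\frac13,\frac23$ for $j=0,1,2$. The only candidate with at most three phases is $\theta=(1,1,1)$, and it has $H_1<0$. For $\theta=(1+y,1,1,1)$ we find
\[
(H_0,H_1,H_2,H_3)=\tfrac13\,(2,\ 2y-1,\ 2-y,\ 2y).
\]
So every $y\in[\frac12,2]$ gives a representation of minimal order. Two of them are shown in Table~\ref{tab:interval}.
\end{example}

\begin{table}[ht]
\centering
\caption{Two equivalent 4-CPH representations of minimal order.}
\label{tab:interval}
\medskip
\begin{tabular}{cccccccc}
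\hline
$\theta$ & $\lambda_1$ & $\lambda_2$ & $\lambda_3$ & $\mu_1$ & $\mu_2$ & $\mu_3$ & $\mu_4$\\
\hline
$(2,1,1,1)$ & $4/3$ & $3/4$ & $2/3$ & $2/3$ & $1/4$ & $1/3$ & $1$\\
$(3,1,1,1)$ & $7/3$ & $4/7$ & $1$ & $2/3$ & $3/7$ & $0$ & $1$\\
\hline
\end{tabular}
\end{table}

Non-redundancy, which is implicit in Theorem~2 of \cite{rizk2019}, therefore cannot be replaced by minimality. In the rest of this section we first sharpen that theorem, and then find out how far its conclusion can fail.

\begin{theorem}\label{thm:positive}
Let $Q\in\Rep_n(f)$ have rate vector $\theta$, and let $d$ be the algebraic degree of $f$.
\begin{enumerate}
\item[(a)] Suppose that $d=n$. The members of $\Rep_n(f)$ correspond bijectively, through \eqref{eq:recover}, to the rearrangements of $\theta$ for which $H_1,\dots,H_{n-1}\ge0$. Every rearrangement occurs if and only if the non-decreasing one does. The representation is unique if and only if $\Delta_k<0$ whenever $\theta_k\ne\theta_{k+1}$.
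\item[(b)] Suppose that all $\mu_k$ are positive. Then the following are equivalent: $d=n$; the rate vector of every member of $\Rep_n(f)$ is a rearrangement of $\theta$; $\Rep_n(f)$ is finite.
\item[(c)] Suppose that $\theta_1,\dots,\theta_n$ are distinct, with no assumption on $d$. Then $\Rep_n(f)=\{Q\}$ if and only if $\Delta_k<0$ for all $k=1,\dots,n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) When $d=n$, a vector of length $n$ satisfies the divisibility condition in \eqref{eq:feasible} exactly when it is a rearrangement of $\theta$. For such a vector $H_0=\mu_1\ge0$, and $H_{n-1}\neq0$ by \eqref{eq:last}. Lemma~\ref{lem:feasible} gives the first claim. Any rearrangement can be reached from the non-decreasing one by exchanging adjacent increasing pairs, so Lemma~\ref{lem:swap} gives the second.

For the third, note that $\Delta_{n-1}\ne0$ by \eqref{eq:last} and \eqref{eq:swap}. If $\theta_k\ne\theta_{k+1}$ and $\Delta_k\ge0$, then Lemma~\ref{lem:swap} gives a second representation. If there is no such $k$, then $\theta$ is non-increasing. Any other feasible rearrangement could be sorted into $\theta$ by adjacent exchanges, passing only through feasible vectors. The last exchange would produce such a $k$, so there is no other feasible rearrangement.

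(b) By Lemma~\ref{lem:feasible}, the first condition implies the second and the second implies the third. If $d<n$, then $\chi$ divides $P_n/(\theta_k-z)$ for some $k$. All of $H_0,\dots,H_{n-1}$ are positive by \eqref{eq:H}. Hence every sufficiently small change of $\theta_k$ preserves feasibility, and $\Rep_n(f)$ is infinite.

(c) Suppose that all $\Delta_j<0$. By \eqref{eq:swap},
\begin{equation}\label{eq:decay}
0\le H_j<(\theta_j-\theta_{j+1})H_{j-1},\qquad 1\le j<n.
\end{equation}
So $\theta$ is strictly decreasing and $H_0,\dots,H_{n-1}>0$. By \eqref{eq:expansion}, $f^*(s)=A(s)/\prod_i(s+\theta_i)$, where
\begin{equation}\label{eq:numerator}
A(s)=\sum_{j=1}^nH_{j-1}\prod_{i>j}(s+\theta_i).
\end{equation}
For fixed $k$ we have
\[
A(-\theta_k)=\sum_{j=k}^n(-1)^{n-j}T_j,\qquad T_j=H_{j-1}\prod_{i>j}(\theta_k-\theta_i)>0 .
\]
For $k\le j<n$, inequality \eqref{eq:decay} gives
\[
\frac{T_{j+1}}{T_j}=\frac{H_j}{(\theta_k-\theta_{j+1})H_{j-1}}<\frac{\theta_j-\theta_{j+1}}{\theta_k-\theta_{j+1}}\le1 .
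\]
An alternating sum of strictly decreasing positive terms is not zero. Hence no factor cancels, $d=n$, and uniqueness follows from (a).

Conversely, suppose that some $\Delta_k\ge0$. Lemma~\ref{lem:swap}(a) gives a second representation unless $k=n-1$ and $\Delta_{n-1}=0$. In that case \eqref{eq:swap} and \eqref{eq:last} show that $\chi$ divides $(\theta_n-z)P_{n-2}$. Also $(\theta_{n-1}-\theta_n)H_{n-2}=H_{n-1}>0$, so $H_{n-2}>0$. Thus $(\theta_1,\dots,\theta_{n-2},\theta_n)$ is feasible, and $\Rep_n(f)$ is infinite by Lemma~\ref{lem:swap}(b).
\end{proof}

We now come to the main result. Recall that a set is semialgebraic if it is defined by a finite Boolean combination of polynomial inequalities.

\begin{theorem}\label{thm:universal}
Let $K$ be a non-empty compact semialgebraic set. There are an integer $n$ and a Coxian density $f$, whose transform has only two distinct poles, such that
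\begin{enumerate}
\item[(a)] $f$ has no Coxian representation with fewer than $n$ phases;
\item[(b)] $\Rep_n(f)$ is semialgebraically homeomorphic to $K$;
\item[(c)] every member of $\Rep_n(f)$ has a non-increasing rate vector, so that no two members have diagonals which are permutations of each other.
\end{enumerate}
Moreover, suppose that $K$, which may now be empty, is given as
\begin{equation}\label{eq:K}
K=\{x\in[-2,2]^\nu:\ g_1(x)\ge0,\dots,g_r(x)\ge0\},
\end{equation}
with $\nu\ge1$ and rational polynomials $g_i$ of degree at most two. Then one can compute in polynomial time an integer $n$ and a rational $(n+1)$-CPH generator whose density $f$ satisfies (a)--(c). If $0\in K$, one can also compute a rational member of $\Rep_n(f)$ in polynomial time.
\end{theorem}

\begin{remark}
For instance, the minimal representations can form a circle, or a torus together with an isolated point. There can also be exactly two of them, with different sets of holding rates. So even finiteness of $\Rep_n(f)$ does not force permuted diagonals, and the positivity assumption in Theorem~\ref{thm:positive}(b) is needed. Statements of this type are known as universality theorems, after \cite{mnev1988}.
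\end{remark}

It is enough to treat sets of the form \eqref{eq:K}. Indeed, a compact semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex \citep[Theorem~9.2.1]{bochnak1998}. After a barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. The complex is then realised by the conditions $x_i\ge0$, $\sum_ix_i=1$, and $x_ix_j=0$ for distinct non-adjacent vertices $i,j$.

The idea is to encode a point of $K$ in the holding rates that cancel from the transform. Lemma~\ref{lem:encode} describes $K$ by linear conditions on two polynomials having these rates as roots. Lemma~\ref{lem:barrier} provides a functional that will prevent any exchange of rates. Lemma~\ref{lem:store} allows all of these conditions to be placed among the inequalities \eqref{eq:feasible} of a single distribution.

Fix $K$ as in \eqref{eq:K}, and put
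\[
m=\nu(\nu+3),\qquad a=m+2,\qquad \eta=\tfrac12(16m+16)^{-2m}.
\]
Note that $m$ is even. Let $w_1^0>\dots>w_{2m}^0$ be the integers from $2$ to $2m+2$ other than $a$; they are symmetric about $a$. Let $J_i=[w_i^0-\eta,\,w_i^0+\eta]$ and $B=J_1\times\dots\times J_{2m}$. For $w\in B$ write
\[
W_k(z)=\prod_{i=1}^k(w_i-z),\qquad 0\le k\le 2m,
\]
and write $W_k^0$ when $w=w^0$. Let $\R[z]_h$ denote the polynomials of degree at most $h$.

\begin{lemma}\label{lem:encode}
One can compute in polynomial time finite lists of rational linear functionals, $(\varphi_i)$ on $\R[z]_{2m}$ and $(\psi_j)$ on $\R[z]_m$, with the following properties.
\begin{enumerate}
\item[(a)] If $F\in\R[z]_{2m}$ is non-zero and all $\varphi_i(F)\ge0$, then $F$ has degree $2m$ and has one root in each of $J_1,\dots,J_{2m}$.
\item[(b)] The set
\[
S=\{w\in B:\ \varphi_i(W_{2m})\ge0\text{ and }\psi_j(W_m)\ge0\text{ for all }i,j\}
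\]
is mapped homeomorphically onto $K$ by a polynomial map. If $0\in K$, then $w^0\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar z=2a-z$ and set $x_0=0$. There are $m/2$ pairs $(i,j)$ with $0\le i\le j\le\nu$ and $j\ge1$. Assign to them the consecutive integers $t_{ij}$ starting from $2m+3$. Then $\bar t_{ij}\le1$, so the $m$ points $t_{ij},\bar t_{ij}$ are distinct and none is a root of $W_{2m}^0$. For $x\in\R^\nu$, let $U_x\in\R[z]_{m-1}$ be the interpolating polynomial with
\[
U_x(t_{ij})=x_i\,W_m^0(t_{ij}),\qquad U_x(\bar t_{ij})=x_j\,W_m^0(\bar t_{ij}).
\]
The map $x\mapsto U_x$ is linear and injective. Let $\mathcal T$ be the set of the $4m$ endpoints of the intervals $J_i$. It is invariant under $z\mapsto\bar z$, and $W^0_{2m}$ does not vanish on it. Choose a rational $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
\varepsilon|U_x(t)|\le|W_m^0(t)|\qquad\text{for all }t\in\mathcal T,\ x\in[-2,2]^\nu.
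\end{equation}
We may take the minimum over $t\in\mathcal T$ of $|W_m^0(t)|/(1+2\sum_i|U_{e_i}(t)|)$, where the $e_i$ are the unit vectors of $\R^\nu$. Put
\[
E_x=W_m^0+\varepsilon U_x,\qquad F_x(z)=E_x(z)E_x(\bar z).
\]
Since $m$ is even, both polynomials are monic, and $F_0=W_{2m}^0$.

For $F\in\R[z]_{2m}$, let $\kappa(F)$ be the coefficient of $z^{2m}$, and let $\rho_{ij}(F)=F(t_{ij})/F_0(t_{ij})$. Then
\[
\kappa(F_x)=1,\qquad \rho_{ij}(F_x)=(1+\varepsilon x_i)(1+\varepsilon x_j).
\]
So, for $1\le i\le j\le\nu$, the functionals $(\rho_{0j}-\kappa)/\varepsilon$ and $(\rho_{ij}-\rho_{0i}-\rho_{0j}+\kappa)/\varepsilon^2$ take the values $x_j$ and $x_ix_j$ at $F_x$. Every polynomial $g(x)$ of degree at most two therefore has a linear functional $\hat g$ with $\hat g(F_x)=g(x)$ for all $x\in\R^\nu$.

Writing each linear equation as two inequalities, let the conditions $\varphi_i(F)\ge0$ be the following:
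\begin{enumerate}
\item[(i)] $F_0(t)F(t)\ge0$ for $t\in\mathcal T$;
\item[(ii)] $F(\bar z)=F(z)$ as polynomials;
\item[(iii)] $\hat g(F)\ge0$ for $g=g_1,\dots,g_r$ and for $g=2\pm x_j$, $1\le j\le\nu$.
\end{enumerate}
Let the conditions $\psi_j(E)\ge0$ say that $E$ lies in the linear space $\R W_m^0+\{U_x:x\in\R^\nu\}$. All of these data come from interpolation and linear algebra on rational numbers of polynomial bit length.

The polynomial $F_0$ has opposite signs at the two ends of each $J_i$. So (i) forces $F$ to have a root in each of these $2m$ disjoint intervals, which proves (a).

Let $w\in S$. As $W_m$ is monic and satisfies the conditions $\psi_j$, it equals $E_x$ for a unique $x\in\R^\nu$. This $x$ is an affine function of the coefficients of $W_m$, and so a polynomial function of $w$. By (ii), $w_{2m+1-i}=\bar w_i$ for all $i$, and hence $W_{2m}=F_x$. Thus $x$ determines $w$, and $x\in K$ by (iii).

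Conversely, let $x\in K$. By \eqref{eq:eps}, $E_xE_0\ge0$ on $\mathcal T$. Hence $E_x$ has one root in each of $J_1,\dots,J_m$, and $F_x$ satisfies (i)--(iii). The roots of $F_x$, in decreasing order, form a point of $S$ that is mapped to $x$. For $x=0$ this point is $w^0$. We have a continuous bijection from the compact set $S$ onto $K$, which proves (b).
\end{proof}

\begin{remark}
Up to a shift of the variable, the passage from $E_x$ to $F_x$ is the classical root-squaring step of Graeffe. Quadratic constraints are also expressed through products of polynomials, by a different construction, in \cite{liu2026}. What matters here is that the product structure is enforced by the \emph{linear} condition (ii).
\end{remark}

\begin{lemma}\label{lem:barrier}
Define a functional $\ell$ on $\R[z]_{2m}$ by $\ell(W_k^0)=8^{-k}$ for $0\le k\le2m$. For all $w\in B$ and $1\le k\le2m$,
\[
0<\ell(W_k)<\tfrac12\,\ell(W_{k-1})\qquad\text{and}\qquad \ell\big((2m+3-z)W_{k-1}^0\big)>0 .
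\]
\end{lemma}

\begin{proof}
For $0\le j<2m$ we have
\[
(u-z)W_j^0=W_{j+1}^0+(u-w_{j+1}^0)W_j^0 .
\]
Taking $u=2m+3$ gives the last inequality. Let $\|g\|$ be the sum of the absolute values of the coordinates of $g$ in the basis $(W_j^0)$, so that $|\ell(g)|\le\|g\|$. The same identity gives $\|(u-z)g\|\le(2m+2)\|g\|$ when $1\le u\le2m+3$ and $\deg g<2m$. Replacing the factors of $W_k^0$ by those of $W_k$ one at a time, we obtain
\[
|\ell(W_k)-8^{-k}|\le k\eta(2m+2)^{k-1}\le\eta(2m+2)^k\le\tfrac12\,8^{-k}.
\]
Hence $0<\ell(W_k)\le\frac38\ell(W_{k-1})$.
\end{proof}

Let $\sigma_0,\dots,\sigma_s$ be functionals on $\R[z]_h$, let $c,M\in\R$, and put $N=(s+1)(h+2)$. We say that a functional $\Lambda$ on $\R[z]$ \emph{stores} this list at $c$, with separator $M$ and length $N$, if for $0\le i\le s$
\begin{equation}\label{eq:store}
\begin{aligned}
\Lambda\big((c-z)^{i(h+2)}G\big)&=\sigma_i(G)\quad\text{for all }G\in\R[z]_h,\\
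\Lambda\big((c-z)^{i(h+2)+h+1}\big)&=M .
\end{aligned}
\end{equation}
These conditions prescribe exactly the numbers $\gamma_j=\Lambda((c-z)^j)$ for $j<N$. They leave $\Lambda$ free on the multiples of $(c-z)^N$. We call $i(h+2)+h+1$, for $0\le i\le s$, the separator positions.

\begin{lemma}\label{lem:store}
In this setting, let $C\ge1$ bound $|\gamma_j|$ for all $j\le N+h+1$ other than the separator positions, and suppose that $M\ge4C(4m+6)^{h+1}$. Let $G$ be a product of $h$ or $h+1$ factors $u-z$, each with $\frac12\le u-c\le2m+2$. Let $0\le j<N$, and if $\deg G=h$ assume that $h+2$ does not divide $j$. Then
\[
\Lambda\big((c-z)^jG\big)>2\,\big|\Lambda\big((c-z)^NG\big)\big|\ge0 .
\]
\end{lemma}

\begin{proof}
Write $G=\sum_{i=0}^{\deg G}G_i(c-z)^i$ and $\Gamma=(2m+3)^{h+1}$. Since $u-z=(u-c)+(c-z)$, each $G_i$ is at least $2^{-h-1}$, and $\sum_iG_i\le\Gamma$. The indices $j,\dots,j+\deg G$ include exactly one separator position. Therefore
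\[
\Lambda\big((c-z)^jG\big)=\sum_iG_i\gamma_{j+i}\ge2^{-h-1}M-C\Gamma\ge3C\Gamma .
\]
The indices $N,\dots,N+\deg G$ include none, so $|\Lambda((c-z)^NG)|\le C\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{The distribution.} Let $L_2$ store the list $\ell,\varphi_1,\varphi_2,\dots$ at $c=1$, with $h=2m$, separator $M_2$ and length $N_2$. Let it vanish on the multiples of $(1-z)^{N_2}$. Choose the integer $M_2$ large enough for Lemma~\ref{lem:store}.

Next let $L$ store the list $\ell|_{\R[z]_m},\psi_1,\psi_2,\dots$ at $c=a$, with $h=m$, separator $M_1$ and length $N_1$. Complete its definition by
\[
L\big((a-z)^{N_1}g\big)=L_2(g),\qquad g\in\R[z].
\]
Away from the separator positions, the numbers $L((a-z)^j)$ do not depend on $M_1$. So we can also choose the integer $M_1$ large enough for Lemma~\ref{lem:store}. Observe that $L=\ell$ on $\R[z]_m$ and $L_2=\ell$ on $\R[z]_{2m}$.

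The functional $L$ vanishes on the multiples of $X=(a-z)^{N_1}(1-z)^{N_2}$. It therefore comes from a function $f$ as in Section~2.1, with $\chi\mid X$. We have $L(X/(1-z))=M_2\ne0$. Also $(1-z)^{N_2}-(1-a)^{N_2}$ is divisible by $a-z$, so
\[
L\big(X/(a-z)\big)=(1-a)^{N_2}M_1+(\text{a number independent of }M_1).
\]
After increasing $M_1$ by one if necessary, this is non-zero too. By \eqref{eq:chi}, $\chi=X$. Put $n=N_1+N_2+2m$.

\medskip
\emph{Representations coming from $S$.} For $w\in B$, consider the non-increasing vector
\[
\theta(w)=(w_1,\dots,w_m,\ \underbrace{a,\dots,a}_{N_1},\ w_{m+1},\dots,w_{2m},\ \underbrace{1,\dots,1}_{N_2}).
\]
It satisfies $\chi\mid P_n$. Its numbers $H_0,\dots,H_{n-1}$ are, in order,
\begin{equation}\label{eq:list}
\begin{array}{ll}
\ell(W_k), & 0\le k<m,\\[2pt]
L\big((a-z)^jW_m\big), & 0\le j<N_1,\\[2pt]
\ell(W_k), & m\le k<2m,\\[2pt]
L_2\big((1-z)^jW_{2m}\big),\qquad & 0\le j<N_2 .
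\end{array}
\end{equation}
By \eqref{eq:store}, the entries of the second line with $(m+2)\mid j$ are $\ell(W_m)$ and the numbers $\psi_i(W_m)$. The entries of the fourth line with $(2m+2)\mid j$ are $\ell(W_{2m})$ and the numbers $\varphi_i(W_{2m})$. All other entries of these two lines, including $H_{n-1}$, are positive by Lemma~\ref{lem:store}. Every $\ell(W_k)$ is positive by Lemma~\ref{lem:barrier}. Hence
\begin{equation}\label{eq:S}
\theta(w)\text{ is feasible}\iff w\in S .
\end{equation}

Now consider the vector $(2m+3,\theta(w^0))$ of length $n+1$. For it, $H_0=L(1)=1$, and the later numbers are those in \eqref{eq:list} with each $W_k$ replaced by $(2m+3-z)W_k^0$. The first and third lines are positive by Lemma~\ref{lem:barrier}. The second and fourth are positive by Lemma~\ref{lem:store}, applied with $\deg G=h+1$. So this vector is feasible, even if $K$ is empty. By Lemma~\ref{lem:feasible}, $f/f^*(0)$ is an $(n+1)$-CPH density with the same feasible vectors as $f$. This is the density in the theorem.

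\medskip
\emph{There are no other non-increasing representations.} Let $\theta$ be a non-increasing feasible vector of length $n'\le n$. Since $\chi\mid P_{n'}$, we can write $P_{n'}=\chi F$ with $F\ne0$ and $\deg F\le2m$. By \eqref{eq:last}, $\chi$ does not divide $P_{n'-1}$. The smallest entry $\theta_{n'}$ is at most $1$, so it must equal $1$, and $1$ must occur exactly $N_2$ times. The polynomials
\[
(a-z)^{N_1}(1-z)^jF,\qquad 0\le j<N_2,
\]
are therefore among $P_0,\dots,P_{n'-1}$. Feasibility and \eqref{eq:store} give $\varphi_i(F)\ge0$ for all $i$. By Lemma~\ref{lem:encode}(a), $n'=n$ and $\theta=\theta(w)$ for some $w\in B$. By \eqref{eq:S}, $w\in S$. Sorting into non-increasing order preserves feasibility (Lemma~\ref{lem:swap}), so part (a) of the theorem follows.

\medskip
\emph{There are no other orderings.} Suppose that some feasible vector of length $n$ is not non-increasing. Sort it by exchanging adjacent increasing pairs. All the intermediate vectors are feasible, and the last is $\theta=\theta(w)$ for some $w\in S$. So there is a $k$ with $\theta_k>\theta_{k+1}$ such that exchanging these two entries of $\theta(w)$ preserves feasibility.

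At any such $k$ we have $\theta_k-\theta_{k+1}\ge1-2\eta\ge\frac12$. We claim that also $0\le H_k<\frac12H_{k-1}$. If $\theta_k=w_i$, then $H_{k-1}=\ell(W_{i-1})$ and $H_k=\ell(W_i)$, and Lemma~\ref{lem:barrier} applies. Otherwise $\theta_k$ is the last copy of $a$. Then $H_{k-1}=L((a-z)^{N_1-1}W_m)$ and $H_k=L((a-z)^{N_1}W_m)$, and Lemma~\ref{lem:store} applies. In both cases
\[
H_k'=H_k-(\theta_k-\theta_{k+1})H_{k-1}<0,
\]
which contradicts feasibility. This proves (c).

The feasible vectors of length $n$ are thus exactly the $\theta(w)$ with $w\in S$. Formula \eqref{eq:recover} is a continuous rational bijection from $S$ onto the set of $n$-CPH representations, and its inverse reads $w$ from the diagonal. Together with Lemma~\ref{lem:encode}(b), this proves (b).

\medskip
\emph{Size of the construction.} The integers $m,N_1,N_2$ are polynomially bounded in the input size, and $\eta$ has $O(m\log m)$ bits. The values of $\ell,\varphi_i,\psi_j$ on the required powers of $1-z$ and $a-z$ are computable in polynomial time. So are $M_2$ and $M_1$, by the explicit bound in Lemma~\ref{lem:store}. Applying \eqref{eq:recover} to the integer vector $(2m+3,\theta(w^0))$, and to $\theta(w^0)$ when $0\in K$, gives the required rational generators in polynomial time.
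\end{proof}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the solvability of a system of rational polynomial equations and inequalities over the reals. It contains NP.

\begin{corollary}\label{cor:hard}
Given a rational $n$-CPH generator $Q$, each of the following questions is $\exists\R$-complete.
\begin{enumerate}
\item[(a)] Is there an equivalent $n$-CPH generator other than $Q$?
\item[(b)] Is there an equivalent $n$-CPH generator whose diagonal is not a permutation of that of $Q$?
\item[(c)] Is there an equivalent CPH generator with fewer phases?
\end{enumerate}
Questions (a) and (b) remain $\exists\R$-hard when $Q$ is known to have minimal order.
\end{corollary}

\begin{proof}
For membership, take as unknowns a positive rate vector $\theta'$ and the coefficients of its polynomials $P_k'$. They are linked by the quadratic equations $P_k'=(\theta_k'-z)P_{k-1}'$. The numbers $L(z^j)=p(-Q)^jq$ are computable in polynomial time, and $\chi\mid g$ is equivalent to $L(z^jg)=0$ for $0\le j<n$. So \eqref{eq:feasible} is a system of polynomial size. For (a) add $\theta'\ne\theta$, and for (b) add $P_n'\ne P_n$. For (c) take $\theta'$ of length $n-1$, which suffices by Lemma~\ref{lem:swap}(b).

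For hardness we use the following result of \cite{abrahamsen2022}. It is $\exists\R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[\frac12,2]$. The solution set $K_0$ of such a system has the form \eqref{eq:K}. The $(n+1)$-CPH generator that Theorem~\ref{thm:universal} gives for $K_0$ has a smaller equivalent exactly when $K_0\ne\emptyset$. This proves (c).

Now introduce a variable $y$, impose $y^2=y$ and $y/2\le x_i\le2y$, and replace the constant $1$ in every equation by $y$. The new solution set is $K=\{0\}\cup(K_0\times\{1\})$, again of the form \eqref{eq:K}. Theorem~\ref{thm:universal} gives a rational generator of minimal order, for which (a) and (b) both have the answer yes exactly when $K_0\ne\emptyset$.
\end{proof}

\begin{remark}
An acyclic PH representation with no atom at zero has an equivalent Coxian representation with no more phases \citep{cumani1982}. Hence (c) is the same question if the smaller representation is allowed to be any acyclic one. In particular, no polynomial-time algorithm minimises all acyclic representations unless P $=$ NP.
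\end{remark}

\section{Construction of all equivalent representations}

Theorem~\ref{thm:universal} rules out a finite list of representations in general. A non-redundant generator does have a finite list. Non-redundancy can be checked in $O(n^2)$ arithmetic operations, since it means that the polynomial \eqref{eq:numerator} is non-zero at each of $-\theta_1,\dots,-\theta_n$. The following algorithm applies the reverse search method of \cite{avis1996} to Lemma~\ref{lem:swap}, and visits only feasible permutations.

\begin{algo}\label{alg:list}
The input is an $n$-CPH generator.

\begin{step}
Put the rates in non-increasing order by insertion sort, updating the parameters by \eqref{eq:update} at each exchange. Apply Step~2 to the result.
\end{step}

\begin{step}
Output the current generator. Find all $k\in\{1,\dots,n-1\}$ such that
\begin{enumerate}
\item[(i)] $\theta_k>\theta_{k+1}$;
\item[(ii)] the sequence $\theta_1,\dots,\theta_{k-1},\theta_{k+1}$ is non-increasing;
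\item[(iii)] $\Delta_k\ge0$, with strict inequality if $k=n-1$.
\end{enumerate}
For each such $k$, form the generator given by \eqref{eq:update} and apply Step~2 to it.
\end{step}
\end{algo}

\begin{theorem}\label{thm:algorithm}
Let $Q\in\Rep_n(f)$, and let $Z$ be the number of members of $\Rep_n(f)$ whose diagonal is a permutation of that of $Q$. Thus $Z=|\Rep_n(f)|$ if $Q$ is non-redundant.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:list} outputs each of these $Z$ generators exactly once, using $O(nZ)$ arithmetic operations and comparisons.
\item[(b)] Computing $Z$ for a rational non-redundant $Q$ is $\#$P-complete under polynomial-time Turing reductions, even if the rates are distinct.
\end{enumerate}
\end{theorem}

\begin{remark}
The output consists of $(2n-1)Z$ numbers, so the bound in (a) is optimal up to a constant factor.
\end{remark}

\begin{proof}
(a) Consider a feasible rearrangement that is not non-increasing. Define its parent by exchanging its first strictly increasing adjacent pair. The parent is feasible by Lemma~\ref{lem:swap}, and it has one fewer pair $i<j$ with $\theta_i<\theta_j$. The feasible rearrangements therefore form a tree, rooted at the non-increasing one. Conditions (i)--(iii) say exactly that the exchange at $k$ produces a child of the current vector. So Step~2 visits each vertex once.

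Once the longest non-increasing initial segment of $\theta$ has been found, each $k$ is tested in $O(1)$ operations. Each vertex thus costs $O(n)$. The exchanges in Step~1 pass through distinct feasible rearrangements, so there are fewer than $Z$ of them, and Step~1 costs $O(n+Z)$.

(b) Feasibility of a rearrangement can be checked in polynomial time, so the problem is in $\#$P. For hardness we use the knapsack counting problem, which is $\#$P-hard \citep[see][]{dyer1988}. In an equivalent form, it gives positive integers $v_1,\dots,v_n,b$ and asks for the number of sets $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}v_i\ge b$. Let $Z_k$ be the number of these sets of size $k$. We may assume that $n\ge3$, and it suffices to find $Z_k$ for each $1\le k\le n-2$.

Put $\theta_i=v_i+i/n^2$. These rates are distinct, and $\sum_{i\in I}\theta_i\ge b$ if and only if $\sum_{i\in I}v_i\ge b$. Write $P_I=\prod_{i\in I}(\theta_i-z)$ and $M=1+b\prod_{i=1}^n(1+\theta_i)$. Let $L$ vanish on the multiples of $P_{\{1,\dots,n\}}$, and set
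\[
L\big((-z)^j\big)=\begin{cases}0,&0\le j<k-1,\\ 1,&j=k-1,\\ -b,&j=k,\\ M,&k<j<n.\end{cases}
\]
In powers of $-z$, the polynomial $P_I$ has leading coefficient $1$, and its coefficients are positive and at most $\prod_i(1+\theta_i)$. Hence
\[
L(P_I)\ \begin{cases}\ge0,&|I|<k,\\ =\sum_{i\in I}\theta_i-b,&|I|=k,\\ >0,&k<|I|<n.\end{cases}
\]
The case $|I|=n-1$ and \eqref{eq:chi} show that the corresponding function $f$ has algebraic degree $n$. An ordering of the rates is feasible exactly when its first $k$ entries sum to at least $b$. If the $k$ largest rates fail this test, then $Z_k=0$. Otherwise \eqref{eq:recover}, applied to the decreasing order, gives in polynomial time a rational non-redundant generator with $Z=k!\,(n-k)!\,Z_k$.
\end{proof}

\begin{example}
The fitted model in Example~3 of \cite{rizk2019} has $\theta=(0.571,0.172,0.091)$ and $\lambda=(0.570,0.029)$, and it is non-redundant. We find $\Delta_1\approx0.081$ and $\Delta_2\approx-0.009$. Exchanging the first two rates gives $\lambda'\approx(0.171,0.097)$, and the new generator also has $\Delta_2<0$. The algorithm stops with two representations, in agreement with that paper.
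\end{example}

\begin{example}
The generator in Example~6 of \cite{rizk2019}, which is reported there to have no equivalent, has
\[
\theta=(1,\ 0.447,\ 0.446,\ 0.151),\qquad \lambda=(0.965,\ 0.435,\ 0.120).
\]
For these values $(\Delta_1,\Delta_2,\Delta_3)=(-0.007775,\ 0.141798,\ -0.07805)$, so by Theorem~\ref{thm:positive}(c) the representation is not unique. Formula \eqref{eq:update} gives the equivalent generator
\[
\theta'=(1,\ 0.446,\ 0.447,\ 0.151),\qquad \lambda'=(0.965,\ 0.434,\ 261/2170).
\]
For this generator $\Delta_1$ and $\Delta_3$ are again negative, so no further permutation is feasible.
\end{example}

\section{Discussion}

The behaviour of the set of equivalent Coxian representations depends on whether the order equals the algebraic degree. When it does, the set is finite, uniqueness can be read from the signs of the $\Delta_k$, and all representations can be listed at a cost proportional to the length of the list. When it does not, even the minimal representations can form an arbitrary non-empty compact semialgebraic set, and testing uniqueness or minimality is as hard as testing whether a system of real polynomial inequalities has no solution.

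Redundant generators form a set of measure zero in the parameter space, so the first case is the generic one. They can nevertheless arise when a model is specified structurally, or is given more phases than the distribution needs. The generators in Theorem~\ref{thm:universal} have repeated holding rates and some zero absorption rates. Theorem~\ref{thm:positive} shows that repeated rates are essential for the hardness of uniqueness. We do not settle the complexity of testing minimality for a generator whose holding rates are all distinct.

\begin{thebibliography}{99}

\bibitem[Abrahamsen et~al.(2022)]{abrahamsen2022}
Abrahamsen, M., Adamaszek, A., and Miltzow, T. (2022). The art gallery problem is $\exists\R$-complete. \emph{Journal of the ACM}, 69(1), 4:1--4:70.

\bibitem[Avis and Fukuda(1996)]{avis1996}
Avis, D. and Fukuda, K. (1996). Reverse search for enumeration. \emph{Discrete Applied Mathematics}, 65, 21--46.

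\bibitem[Bochnak et~al.(1998)]{bochnak1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Cumani(1982)]{cumani1982}
Cumani, A. (1982). On the canonical representation of homogeneous Markov processes modelling failure-time distributions. \emph{Microelectronics and Reliability}, 22, 583--602.

\bibitem[Dyer and Frieze(1988)]{dyer1988}
Dyer, M.~E. and Frieze, A.~M. (1988). On the complexity of computing the volume of a polyhedron. \emph{SIAM Journal on Computing}, 17, 967--974.

\bibitem[Fackrell(2008)]{fackrell2008}
Fackrell, M. (2008). Characterizing Coxian distributions of algebraic degree $q$ and triangular order $p$. In \emph{Numerical Methods for Structured Markov Chains}, Dagstuhl Seminar Proceedings 7461, 1--10.

\bibitem[He and Zhang(2006)]{he2006}
He, Q.-M. and Zhang, H. (2006). Spectral polynomial algorithms for computing bi-diagonal representations for phase type distributions and matrix-exponential distributions. \emph{Stochastic Models}, 22, 289--317.

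\bibitem[He and Zhang(2008)]{he2008}
He, Q.-M. and Zhang, H. (2008). An algorithm for computing minimal Coxian representations. \emph{INFORMS Journal on Computing}, 20, 179--190.

\bibitem[Lindqvist(2023)]{lindqvist2023}
Lindqvist, B.~H. (2023). Phase-type models for competing risks, with emphasis on identifiability issues. \emph{Lifetime Data Analysis}, 29, 318--341.

\bibitem[Liu(2026)]{liu2026}
Liu, Z. (2026). The complexity of minimal positive realization. arXiv:2610.27962.

\bibitem[Mn\"ev(1988)]{mnev1988}
Mn\"ev, N.~E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, 527--543. Springer.

\bibitem[O'Cinneide(1989)]{ocinneide1989}
O'Cinneide, C.~A. (1989). On non-uniqueness of representations of phase-type distributions. \emph{Stochastic Models}, 5, 247--259.

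\bibitem[O'Cinneide(1993)]{ocinneide1993}
O'Cinneide, C.~A. (1993). Triangular order of triangular phase-type distributions. \emph{Stochastic Models}, 9, 507--529.

\bibitem[Pulungan(2009)]{pulungan2009}
Pulungan, M.~R. (2009). \emph{Reduction of Acyclic Phase-Type Representations}. PhD thesis, Universit\"at des Saarlandes.

\bibitem[Reinecke et~al.(2010)]{reinecke2010}
Reinecke, P., Telek, M., and Wolter, K. (2010). Reducing the cost of generating APH-distributed random numbers. In \emph{MMB \& DFT 2010}, Lecture Notes in Computer Science 5987, 274--286. Springer.

\bibitem[Rizk et~al.(2019)]{rizk2019}
Rizk, J., Burke, K., and Walsh, C. (2019). On the non-uniqueness of representations of Coxian phase-type distributions. arXiv:1901.03849.

\bibitem[Telek and Horv\'ath(2007)]{telek2007}
Telek, M. and Horv\'ath, G. (2007). A minimal representation of Markov arrival processes and a moments matching method. \emph{Performance Evaluation}, 64, 1153--1168.

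\end{thebibliography}

\end{document}
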